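# The Price of Value Clipping in Differentially Private SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Li, Fan and Li (2023) showed that private SGD with gradient clipping has error $\widetilde O(\alpha_0)$, where $\alpha_0=\sqrt d/(n\epsilon)$, on smooth unconstrained problems with light-tailed gradient noise. They also proposed value clipping, which rescales each gradient using only its loss value, but gave no utility bound for it. We show that value clipping is polynomially less accurate, even when the minimum of every loss is known exactly. For fixed problem constants, $d\ge6$, $\epsilon\le1$ and $\alpha_0\lesssim(\log n)^{-3/2}$, its optimally tuned worst-case error under the standard noise calibration is $\widetilde\Theta(\alpha_0^{2/3})$ in convex excess risk and $\widetilde\Theta(\alpha_0^{4/5})$ in nonconvex squared gradient norm.

The convex lower bound extends to every $T$-round method that weights each gradient by a function of its current loss and releases the sums with independent isotropic Gaussian noise. The weights and the update rule may be arbitrary and adaptive. We require only that the sequence of releases be $(\epsilon,\delta)$-private with $\delta\lesssim\min\{\epsilon^2,1/(nT)\}$. The restriction to the current loss is necessary: logarithmically many initial forward passes and one stored bit per example restore the convex rate $\widetilde O(\alpha_0)$.

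## 1 Introduction

Differentially private SGD must limit the influence of each example. Gradient clipping (DP-SGD-GC) does this by measuring every individual gradient, which ordinary backpropagation does not provide. Fang et al. (2023) observed that a smooth nonnegative loss bounds its own gradient through $\|\nabla f_i\|^2\le2Lf_i$. Their value clipping algorithm (DP-SGD-VC) uses this bound in place of the norm, so a private step costs one forward and one backward pass.

Their convergence theorem covers only gradient clipping. For value clipping they prove privacy, report some loss of accuracy in experiments, and suggest that inexact knowledge of the minima $f_i^*$ is responsible. This leaves open whether their rate extends to value clipping, perhaps with exact minima, a better weight function or a sharper privacy accountant.

We show that none of these changes suffices. The obstacle is a small group of examples with large losses and ordinary gradients. Gradient clipping leaves them untouched. A rule that sees one loss value cannot distinguish them from examples with very large gradients, so it must suppress both.

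**Table 1:** Worst-case error for fixed problem constants. Here $\alpha\asymp\sqrt{d\log(1/\delta)}/(n\epsilon)$. The cited statements give the parameter ranges.

| Method | Weight depends on | Convex: excess risk | Nonconvex: squared gradient norm |
|---|---|---|---|
| DP-SGD-GC (Fang et al., 2023) | gradient norm | $\widetilde O(\alpha)$ | $\widetilde O(\alpha)$ |
| Tuned DP-SGD-VC (Theorems 4.4–4.6) | current loss | $\Theta(\alpha^{2/3})$ | $\Theta(\alpha^{4/5})$ |
| Best loss-weighted method (Theorems 4.4, 4.5) | current loss | $\widetilde\Theta(\alpha^{2/3})$ | not determined |
| Screened SGD (Proposition 5.1) | one stored bit | $O(\alpha)$ | not studied |

Our contributions are the following.

- We prove a convex lower bound for all loss-weighted methods (Algorithm 1) with private releases and small $\delta$. We assume no sensitivity bound. The necessary limit on the weights is derived from the definition of privacy.
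- We show that DP-SGD-VC attains this bound up to a logarithmic factor, without projection. We also find its exact nonconvex exponent.
- We show that a small amount of per-example memory avoids the convex lower bound.

## 2 Related Work

Gradient clipping and its privacy accounting follow Abadi et al. (2016). Chen et al. (2020), Song et al. (2021) and Koloskova et al. (2023) studied its bias. Das et al. (2023) and Lowy & Razaviyayn (2023) obtained rates slower than $\alpha$ when per-example Lipschitz constants have few finite moments. In those works the difficulty comes from large gradients. Our convex hard instances are uniformly Lipschitz, so the classical rate $\widetilde O(\alpha)$ of Bassily et al. (2014) is achievable on them. No lower bound for general private algorithms can therefore give our separation. Arora et al. (2022) used self-bounding losses to control sensitivity in linear models. We know of no published utility rate for value clipping.

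Other ways to reduce the cost of clipping exploit layer structure (Goodfellow, 2015) or estimate norms by random projections (Bu et al., 2021; Ullah et al., 2026). These methods see more than one loss value and fall outside our lower bound. Section 5 borrows the idea of Bu et al.

The closest lower bounds in spirit are those of Menart & Nikolov (2025), who track the information passing through a private gradient oracle. They bound running time, whereas we bound accuracy. Hiding the signal in rare examples is standard in private heavy-tailed estimation (Barber & Duchi, 2014). Our test losses resemble the canaries used in privacy auditing (Jagielski et al., 2020), and we analyze them with the Hellinger martingale (Jacod & Shiryaev, 2003).

## 3 Preliminaries

**Notation.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ and write $f^*$ for its minimum. The letters $c$ and $K$ denote small and large positive absolute constants. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

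A loss is *admissible* if it is $L$-smooth and its minimum value is exactly $0$. Such a loss satisfies the weak growth condition $\|\nabla f_i\|^2\le2Lf_i$ (Fang et al., 2023, Lemma 3.2). For utility we also assume
$$\|\nabla f_i(w)-\nabla f(w)\|\le\rho\qquad\text{for all }i,w.\tag{1}$$
This implies the light-tail assumption of Fang et al., namely $\frac1n\sum_i\exp(\|\nabla f_i-\nabla f\|^2/\rho^2)\le e$. Conversely, their assumption implies (1) with $\rho\sqrt{1+\log n}$ in place of $\rho$. Our rates therefore hold in their setting up to logarithms.

**Definition 3.1.** The class $\mathcal C(L,\rho,D,\Gamma)$ consists of datasets of convex admissible losses that satisfy (1), have a minimizer with $\|w^*\|\le D$, and have $f^*\le\Gamma$. The class $\mathcal N$ consists of datasets of admissible, possibly nonconvex losses that satisfy (1), with $L=\rho=1$ and $f(0)\le1$.

Since each loss has minimum zero, $\Gamma$ measures how far the model is from fitting all examples at once.

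---
**Algorithm 1** A loss-weighted method

1. Draw a public random seed.
2. For $t=0,\dots,T-1$:
   - From the seed and earlier releases, choose $w^{(t)}\in\mathbb R^d$, a rate $q_t\in[1/n,1]$, and functions $\psi_{ti}:[0,\infty)\to\mathbb R$.
   - Put each example in a secret batch $\mathcal B_t$ independently with probability $q_t$.
   - Release $y_t=\sum_{i\in\mathcal B_t}\psi_{ti}\big(f_i(w^{(t)})\big)\nabla f_i(w^{(t)})+\xi_t$, with fresh $\xi_t\sim N(0,I_d)$.
3. Return $w_{\rm priv}$, a function of the *transcript* (the seed and all releases).
---

All choices are measurable. Other noise levels are obtained by rescaling $\psi_{ti}$. The model allows momentum, Adam, and threshold or noise schedules that adapt to earlier releases.

**Definition 3.2.** Two datasets are neighbors if one is obtained from the other by replacing a loss with the zero function. A method is *$(\epsilon,\delta)$-private* if, for all neighboring datasets of convex admissible losses, the transcript laws satisfy $Q(A)\le e^\epsilon Q'(A)+\delta$ for every event $A$.

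As in Fang et al., privacy may rely on weak growth but not on the utility assumption (1).

DP-SGD-VC has a threshold $C$, a step size $\eta$, a noise multiplier $\sigma$ and an expected batch size $B=qn\in[1,n]$. It starts at $w^{(0)}=0$ and iterates
$$w^{(t+1)}=w^{(t)}-\eta G_t,\qquad G_t=\frac1B\Big(\sum_{i\in\mathcal B_t}\omega_i(w^{(t)})\nabla f_i(w^{(t)})+C\sigma\xi_t\Big),\tag{2}$$
where $\omega_i(w)=\min\{1,C/\sqrt{2Lf_i(w)}\}$. It returns a uniformly random iterate among $w^{(0)},\dots,w^{(T)}$. (Line 4 of the original algorithm prints $f$ in the weight. We use $f_i$, as its accompanying derivation does.)

**Theorem 3.3** (Abadi et al., 2016, Theorem 1). *There are constants $c_1>0$ and $c_2\ge2$ with the following property. If $\epsilon<c_1q^2T$ and $\sigma\ge c_2q\sqrt{T\log(1/\delta)}/\epsilon$, then releasing $T$ adaptively chosen subsampled sums, with summands of norm at most $C$ and noise $N(0,C^2\sigma^2I)$, is $(\epsilon,\delta)$-differentially private.*

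We write
$$\alpha_0=\frac{\sqrt d}{n\epsilon},\qquad\alpha=c_2\sqrt{\log(1/\delta)}\,\alpha_0,\qquad R(a)=\Big(\frac{L\Gamma a^2}{\rho^2}\Big)^{1/3}.$$
The multiplier required by Theorem 3.3 is then $\sigma_*=\alpha B\sqrt{T/d}$.

## 4 Main Theoretical Results

We start with the lower bound. All proofs are in Appendix B.

---
**Proof sketch:**

- A group of $m$ examples determines the minimizer. Near the origin their gradients have constant size, while their losses are random and of order $V$. Far from the origin they reveal nothing about the minimizer.
- At any point near the origin, each such loss equals the value of a quadratic whose gradient has size $\sqrt{LV}$. Protecting all these quadratics forces the weights to be small.
- The releases then carry information of order $m^2\epsilon^2/(LV)$, while locating the minimizer requires order $d$. Taking $V\asymp\Gamma n/m$ gives $m/n\asymp R(\alpha_0)$.
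---

Assume $\rho\le LD$. Dividing $w$ by $D$ and the losses by $\rho D$ preserves $R$ and the class of methods, so we build the instances with $\rho=D=1\le L$. For a unit vector $u$, define
$$h_u(w)=\min_v\Big[\max\big\{\tfrac12\|v-u\|,\ \|v\|-1\big\}+\tfrac12\|w-v\|^2\Big].$$
Let $\chi(z)$ equal $0$ for $z\le-\frac12$, equal $\frac12(z+\frac12)^2$ for $|z|\le\frac12$, and equal $z$ for $z\ge\frac12$.

Fix a positive even $m\le n$ and $V\ge2$. Draw $u$ uniformly from the sphere and $a_1,\dots,a_m$ uniformly from $[10V,20V]$, all independently. Set
$$f_i(w)=\tfrac1{10}\,\chi\big(a_i+h_u(w)+2(-1)^i\langle e_1,w\rangle\big)\quad(i\le m),\qquad f_i=0\quad(i>m).\tag{3}$$
Call $w$ *near* if $\|w\|\le4$ and *far* otherwise. A round is near or far according to $w^{(t)}$.

**Lemma 4.1.** *The losses (3) are $0.3$-Lipschitz and form a dataset in $\mathcal C(L,1,1,2Vm/n)$. Moreover:*

1. *At far points, their values and gradients do not depend on $u$.*
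2. *For near $w$ and $i\le m$, we have $\nabla f_i(w)\in\operatorname{span}\{e_1,\nabla h_u(w)\}$. For fixed $u$ and $w$, the value $f_i(w)$ is uniform on an interval of length $V$ inside $[V/2,3V]$.*
3. *If $\|w-u\|\ge1/2$, then $f(w)-f^*\ge m/(80n)$.*

Next we measure how much weight a run gives to these examples. Let $\lambda_{ti}=\psi_{ti}(f_i(w^{(t)}))$ in near rounds and $\lambda_{ti}=0$ in far rounds. Given a cutoff $\tau:[1/n,1]\to(0,1]$, call the pair $(t,i)$ *exceptional* if $\lambda_{ti}^2>\tau(q_t)$. The *exposure* of the run is $X=\sum_{i\le m}X_i$, where
$$X_i=\sum_{t:\,(t,i)\text{ exceptional}}q_t\;+\;\frac md\sum_{t:\,(t,i)\text{ not exceptional}}q_t^2\lambda_{ti}^2.$$
In the next two propositions, probabilities are over both the instance and the run.

**Proposition 4.2** (Low exposure prevents learning). *Let $d\ge6$. If $\Pr[X>1/8]\le1/8$ for some cutoff, then $\mathbb E[f(w_{\rm priv})-f^*]\ge m/(320n)$.*

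For DP-SGD-VC the exposure can be read from the formula for the weights. A general method is harder to control, because it could put very large weights on narrow, adaptively chosen ranges of loss values. The next proposition rules out any gain from doing so.

**Proposition 4.3** (Privacy forces low exposure). *Let $d\ge6$, $V\ge16L$, $LV\ge4\log(30n)$ and $\delta\le\epsilon^2$. With $\tau(q)=4\log(30/q)/(LV)$, every $(\epsilon,\delta)$-private loss-weighted method satisfies*
$$\Pr[X>1/8]\le K\Big(mT\delta+\frac{m^2\epsilon^2}{dLV}\Big).$$

Together these give our main result.

**Theorem 4.4** (Convex lower bound). *Let $d\ge6$ and $\rho\le LD$. Say that $a>0$ is in range if*
$$K\big(LD/\rho+\sqrt{\log n}\big)\,a\le R(a)\le1.$$

- *Suppose $\alpha_0$ is in range and $\delta\le\min\{\epsilon^2,c/(nT)\}$. For every $(\epsilon,\delta)$-private loss-weighted method with $T$ rounds, some dataset in $\mathcal C(L,\rho,D,\Gamma)$ with $\rho$-Lipschitz losses has*
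$$\mathbb E[f(w_{\rm priv})-f^*]\ge c\rho DR(\alpha_0)=cD(\rho L\Gamma)^{1/3}\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}.$$
- *Suppose $\alpha$ is in range. For DP-SGD-VC with any $C,\eta,B,T$ and $\sigma\ge\max\{1,\sigma_*\}$, the same conclusion holds with $R(\alpha)$, and with no further restriction on $\delta$.*

For $L=\rho=D=\Gamma=1$, the range condition is $a\lesssim(\log n)^{-3/2}$. The original algorithm matches the lower bound.

**Theorem 4.5** (Convex upper bound). *Suppose $R(\alpha)\le1$. Run DP-SGD-VC with any $B$, any $T\ge\alpha^{-2}$, and*
$$\sigma=\sigma_*,\qquad C=LD+\rho+3\rho R(\alpha)/\alpha,\qquad\eta=\frac D{40C\alpha T}.$$
*It is $(\epsilon,\delta)$-private if $\epsilon<c_1q^2T$. On every dataset in $\mathcal C(L,\rho,D,\Gamma)$,*
$$\mathbb E[f(w_{\rm priv})-f^*]\le K\big(D(LD+\rho)\alpha+\rho DR(\alpha)\big).$$

When $\rho\le LD$ and $\alpha$ is in range, the second term dominates. The bounds for DP-SGD-VC then agree up to an absolute constant in every parameter. Under the hypotheses of the first part of Theorem 4.4, a different loss-weighted method can gain at most a factor $O(\log^{1/3}(1/\delta))$.

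**Remark 4.1.** On the hard instances, gradient clipping at $C=\rho$ never activates and has excess risk $O(\rho D\alpha)$ by Lemmas A.1(iv) and A.4. The two kinds of clipping are thus separated on the same datasets.

**Remark 4.2.** The bound of Fang et al. (2023, Theorem 4.5) for gradient clipping does not involve $\Gamma$. For loss-weighted methods, choosing $\Gamma=\rho^2/(L\alpha_0^2)$ in Theorem 4.4 gives constant error $\Omega(\rho D)$. Dependence on $\Gamma$ is therefore unavoidable even with exact minima. As $\Gamma\to0$ the extra term vanishes, which is consistent with their observation that value clipping works well when the model nearly fits the data.

For nonconvex losses we determine the rate of DP-SGD-VC itself.

**Theorem 4.6** (Nonconvex rate). *Let $\alpha\le c$.*

- *With $\sigma=\sigma_*$, $T\ge\alpha^{-2}$, $C=\alpha^{-1/5}$ and $\eta=1/(40C\alpha T)$, DP-SGD-VC has $\mathbb E\|\nabla f(w_{\rm priv})\|^2\le K\alpha^{4/5}$ on every dataset in $\mathcal N$.*
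- *For every $C,\eta,B,T$ and $\sigma\ge\sigma_*$, some dataset in $\mathcal N$ has $\mathbb E\|\nabla f(w_{\rm priv})\|^2\ge c\alpha^{4/5}$.*

## 5 Loss Values with Memory

Theorem 4.4 fails if the weights may depend on earlier loss values. To show this, we use the random-direction test of Bu et al. (2021) once, before training, and let smoothness extend its conclusion to the whole search region.

Put $G=LD+\rho$ and $k=\lceil3\log(n^2/\delta)\rceil$. *Screened SGD* proceeds as follows.

1. Draw public $z_1,\dots,z_k\sim N(0,I_d)$ and choose $h>0$ with $Lh\max_j\|z_j\|^2\le2G$.
2. Keep example $i$ if $|f_i(hz_j)-f_i(0)|\le3Gh$ for at least half of the indices $j$.
3. Run (2) with $C=41G$, $\sigma=\sigma_*$ and $\eta=D/(40C\alpha T)$. Use weight $1$ for kept examples and $0$ for the others, and project each iterate onto the ball of radius $D$.

Screening takes $k+1$ forward passes over the data and leaves one secret bit per example. No individual gradient is computed.

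**Proposition 5.1.** *If $T\ge\alpha^{-2}$ and $\epsilon<c_1q^2T$, screened SGD is $(\epsilon,2\delta)$-private. Its expected excess risk on $\mathcal C(L,\rho,D,\Gamma)$ is at most $KD(LD+\rho)\alpha$, for every $\Gamma$.*

## 6 Conclusion and Future Work

Replacing gradient norms by loss values changes the exponent of $\alpha$ in the error of private SGD from $1$ to $2/3$ for convex problems, and from $1$ to $4/5$ for nonconvex problems. In the convex case, the original value clipping rule is already nearly optimal among rules based on the current loss.

Our general lower bound assumes private releases, independent isotropic noise and $\delta\lesssim1/(nT)$. It does not cover correlated noise or analyses that protect only the final model. We also leave open the best nonconvex rate over all loss-weighted methods, and whether the condition on $\delta$ can be made independent of $T$.

## Appendix A: Lemmas

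### A.1 Standard facts

**Lemma A.1.**

(i) *For probability laws $P,Q$ and an event $A$, $P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$.*

(ii) *For a uniform unit vector $u$, a fixed unit vector $v$ and $0\le s<1$, $\Pr[\langle u,v\rangle\ge s]\le e^{-ds^2/2}$ (Ball, 1997, Lemma 2.2).*

(iii) *If $Q,Q'$ satisfy the inequality of Definition 3.2 and $0\le\Phi\le1$, then $\mathbb E_Q\Phi\le e^\epsilon\mathbb E_{Q'}\Phi+\delta$.*

(iv) *Let $f$ be convex. Run SGD from within distance $D$ of a minimizer, with unbiased gradients of second moment at most $v$, optionally projecting onto a closed convex set that contains this minimizer. A uniformly random iterate has expected excess risk at most $D^2/(2\eta T)+\eta v/2$.*

### A.2 Subsampled Gaussian releases

**Lemma A.2.** *Let $\|x_i\|\le1$ for $i\le m$, let the $b_i$ be independent Bernoulli($q$) variables, and let $\xi\sim N(0,I)$ be independent of them. The KL divergence of the law of $\sum_ib_ix_i+\xi$ from $N(0,I)$ is at most $3q^2m\sum_i\|x_i\|^2$.*

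*Proof.* Put $N=\sum_ib_i$. By convexity of KL we may treat the events $N\ge2$ and $N\le1$ separately. The first contributes at most
$$\tfrac12\mathbb E\Big[\mathbf 1_{N\ge2}\Big\|\sum_ib_ix_i\Big\|^2\Big]\le\mathbb E\Big[(N-1)\sum_ib_i\|x_i\|^2\Big]\le q^2m\sum_i\|x_i\|^2.$$
Given $N\le1$, each index is selected with probability $\pi=q/(1+(m-1)q)\le q$. The conditional KL divergence is at most the $\chi^2$ divergence, which is
$$\pi^2\sum_{i,j}\big(e^{\langle x_i,x_j\rangle}-1\big)\le2q^2m\sum_i\|x_i\|^2.\qquad\square$$

**Lemma A.3.** *Let $Q,Q'$ be the transcript laws of an $(\epsilon,\delta)$-private loss-weighted method on neighboring datasets of convex admissible losses. Let $x_t\in\mathbb R$ and unit vectors $\nu_t$ be determined by the transcript before round $t$. Suppose that, whenever $x_t\ne0$, the conditional law of $z_t=\langle\nu_t,y_t\rangle$ is $N(0,1)$ under $Q$ and $(1-q_t)N(0,1)+q_tN(x_t,1)$ under $Q'$. Then:*

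(i) *For each $t$, $\mathbb E_Q\big[q_t\mathbf 1\{x_t^2>2\log(30/q_t)\}\big]\le13\delta$.*

(ii) *The event $\mathcal G=\{dQ'/dQ\ge1/9\}$ has $Q(\mathcal G^c)\le2\delta$, and*
$$\mathbb E_Q\Big[\mathbf 1_{\mathcal G}\sum_t\frac{q_t^2x_t^2}{2+q_tx_t^2}\Big]\le12(\epsilon^2+2\delta).$$

*Proof.* (i) Let $\pi$ and $\pi'$ be the stated expectation under $Q$ and $Q'$. Let $A$ be the event that $x_t^2>2\log(30/q_t)$ and $\operatorname{sign}(x_t)z_t\ge|x_t|$. Then $Q'(A)\ge\pi'/2$, and the Gaussian tail bound gives $Q(A)\le\pi/30$. Privacy yields $\pi'\le e\pi/15+2\delta$. Lemma A.1(iii) yields $\pi\le e\pi'+\delta$. Hence $(1-e^2/15)\pi\le(2e+1)\delta$, which gives (i).

(ii) All conditional densities of the releases are positive, so $\Lambda=dQ'/dQ$ exists. Privacy gives $Q(\mathcal G^c)\le(e/9)Q(\mathcal G^c)+\delta$, and so $Q(\mathcal G^c)\le2\delta$.

Let $p_t,p_t'$ be the conditional densities of $y_t$, and put $\beta_t=\int\sqrt{p_tp_t'}\in(0,1]$. Successive conditioning gives $\mathbb E_Q[\sqrt\Lambda\prod_t\beta_t^{-1}]=1$. Since $\prod_t\beta_t^{-1}\ge1+\sum_t(1-\beta_t)$,
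$$\mathbb E_Q\Big[\sqrt\Lambda\sum_t(1-\beta_t)\Big]\le1-\mathbb E_Q\sqrt\Lambda=\tfrac12\int(\sqrt p-\sqrt{p'})^2,$$
where $p,p'$ are densities of $Q,Q'$. On the set $\{p\ge p'\}$,
$$\sqrt p-\sqrt{p'}\le\sqrt{(p-e^\epsilon p')_+}+(e^{\epsilon/2}-1)\sqrt{p'}.$$
Privacy gives $\int(p-e^\epsilon p')_+\le\delta$, so the square of the left side integrates to at most $2\delta+\epsilon^2$ over this set. The set $\{p<p'\}$ is symmetric. Because $\sqrt\Lambda\ge1/3$ on $\mathcal G$,
$$\mathbb E_Q\Big[\mathbf 1_{\mathcal G}\sum_t(1-\beta_t)\Big]\le3(\epsilon^2+2\delta).$$
Finally, when $x_t\ne0$, Cauchy–Schwarz gives
$$q_t^2x_t^2=\Big(\int z_t(p_t'-p_t)\Big)^2\le2(1-\beta_t)\cdot2\int z_t^2(p_t+p_t')=4(1-\beta_t)(2+q_tx_t^2).\qquad\square$$

### A.3 The value-clipped direction

**Lemma A.4.** *Suppose the summands in (2) have norm at most $C$, $\sigma=\sigma_*$ and $T\ge\alpha^{-2}$. Conditionally on the past, $(\mathbb E\|G_t\|^6)^{1/6}\le4C\alpha\sqrt T$.*

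*Proof.* Expanding in factorial moments gives $\mathbb E|\mathcal B_t|^6\le203B^6$ for $B\ge1$. Also $\mathbb E\|\xi_t\|^6\le15d^3$. Minkowski's inequality bounds the left side by $203^{1/6}C+15^{1/6}C\alpha\sqrt T\le4C\alpha\sqrt T$. $\square$

Put $S=C^2/(2L)$. Let $\phi(s)=s$ for $s\le S$ and $\phi(s)=2\sqrt{Ss}-S$ for $s>S$, and define $F=\frac1n\sum_i\phi(f_i)$. Then $\omega_i=\phi'(f_i)$, so the conditional mean of $G_t$ is $\nabla F(w^{(t)})$. The function $F$ need not be convex. The following global inequality substitutes for convexity.

**Lemma A.5.** *Consider a dataset in $\mathcal C(L,\rho,D,\Gamma)$, with $C\ge LD+\rho$ and $C^2\ge8L\Gamma$. For every $w$, with $r=\|w-w^*\|$,*
$$\langle\nabla F(w),w-w^*\rangle\ge\frac{D^2}{2(D^2+r^2)}\big(f(w)-f^*\big)-\frac{12L\Gamma\rho}{C^2}\,r.$$

*Proof.* Assume $r>0$. Put $\Delta=f(w)-f^*$ and $\Delta_i=f_i(w)-f_i(w^*)$. By (1), $|\Delta_i-\Delta|\le\rho r$. Set
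$$M=\Delta+\rho r,\qquad\gamma=\min\{1,\sqrt{S/(2M)}\},\qquad N=\frac1n\sum_i(-\Delta_i)_+.$$
Nonnegativity of the losses gives $N\le\Gamma$.

The fraction $\pi$ of examples with $f_i(w^*)>S/2$ is at most $2\Gamma/S\le1/2$. Every other example has $f_i(w)\le S/2+M\le\max\{S,2M\}$, and hence $\omega_i\ge\gamma$. Using convexity of each $f_i$ and separating positive and negative parts,
$$\langle\nabla F(w),w-w^*\rangle\ge\frac1n\sum_i\omega_i\Delta_i\ge\gamma(\Delta+N-\pi M)-N\ge\frac{\gamma\Delta}2-\frac{2\Gamma\rho r}S-(1-\gamma)N.$$
If $(1-\gamma)N>0$, then $M>S/2$ and $\Delta<\rho r$, so $\rho r>S/4$. Thus $(1-\gamma)N\le4\Gamma\rho r/S$ in all cases.

It remains to bound $\gamma$. Let $x=r/D$. From $\Delta\le Lr^2/2$ and $C\ge LD+\rho$ we get $2M/S\le2x^2+x\le(1+x^2)^2$. Therefore $\gamma\ge1/(1+x^2)$. $\square$

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

The function $h_u$ is the Moreau envelope of a nonnegative convex $1$-Lipschitz function. It is therefore nonnegative, convex, $1$-Lipschitz and $1$-smooth. Also $h_u(u)=0$.

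Keeping only the first term of the maximum shows that $h_u(w)\ge\frac12\|w-u\|-\frac18\ge\frac18$ when $\|w-u\|\ge\frac12$. For $\|w\|\ge4$, keeping only the second term gives $h_u(w)\ge\|w\|-\frac32$. Equality is attained at $v=w-w/\|w\|$, because the second term dominates when $\|v\|\ge3$. This proves part 1.

The argument of $\chi$ in (3) is convex, $3$-Lipschitz and $1$-smooth. It tends to $-\infty$ in one direction along $e_1$. The function $\chi$ is convex, nondecreasing, $1$-Lipschitz and $1$-smooth. Hence $f_i$ is convex, $0.3$-Lipschitz and $1$-smooth, with minimum $0$. In particular (1) holds with $\rho=1$.

At near points $0\le h_u\le3$, so the argument of $\chi$ lies in $[a_i-8,a_i+11]$, where $\chi$ is the identity. This proves part 2.

Since $\chi(z)\ge z$ and $m$ is even,
$$f(w)\ge\frac1{10n}\sum_{i\le m}\big(a_i+h_u(w)\big),$$
with equality at near points. Thus $u$ is a minimizer, $f^*\le2Vm/n$, and $f(w)-f^*\ge mh_u(w)/(10n)$. This proves part 3 and membership in the class. $\square$

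### B.2 Proof of Proposition 4.2

Given the instance, the contribution of round $t$ to $X$ is determined before its batch is drawn. Let $t_*$ be the first round at which the running total exceeds $1/8$, with $t_*=T$ if there is none. We compare the real run with two modified runs, both unchanged in far rounds.

- In the *censored* run, exceptional pairs contribute nothing. From its own time $t_*$ on, near rounds release only noise.
- In the *blank* run, every near round releases only noise.

Couple the real and censored runs by using the same randomness. They agree unless $X>1/8$ in the real run, or an exceptional pair is sampled before $t_*$. The expected number of such sampled pairs is at most $1/8$. So the runs agree with probability at least $3/4$.

Non-exceptional summands in near rounds have norm at most $0.3|\lambda_{ti}|\le1$. Lemma A.2 and the chain rule, applied to the joint laws of instance and transcript, give
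$$\mathrm{KL}(\text{censored}\,\|\,\text{blank})\le3(0.3)^2\,d/8\le d/29.$$

By Lemma 4.1(1), the blank transcript is independent of $u$. The event $A=\{\|w_{\rm priv}-u\|<1/2\}$ requires an angle below $30^\circ$ between $w_{\rm priv}$ and $u$. By Lemma A.1(ii), its probability in the blank run is at most $e^{-3d/8}$. By Lemma A.1(i), its probability in the censored run is at most
$$\frac{d/29+\log2}{3d/8}\le\frac12\qquad(d\ge6).$$
So $A$ fails in the real run with probability at least $1/4$. Lemma 4.1(3) completes the proof. $\square$

### B.3 Proof of Proposition 4.3

The hypotheses ensure $\tau\le1$. Fix $i\le m$, the vector $u$, and all offsets except $a_i$. Let $Q$ be the transcript law when $f_i$ is replaced by zero. Under $Q$, the transcript is independent of $a_i$.

**Test losses.** Put $\ell=\sqrt{V/L}\ge4$. Consider the convex admissible losses
$$g_{j,\theta}(w)=\tfrac L2\big(\langle e_j,w\rangle+\theta\big)^2,\qquad j\in\{2,3\},\quad\theta\in[0,4\ell],$$
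and let $\mu$ be the uniform distribution on this family.

In each round, choose a unit vector $\nu_t\in\operatorname{span}\{e_2,e_3\}$ orthogonal to $\nabla h_u(w^{(t)})$. In a near round it is orthogonal to every gradient in the dataset, by Lemma 4.1(2). For a test loss $g$, set
$$x_t(g)=\psi_{ti}\big(g(w^{(t)})\big)\,\langle\nu_t,\nabla g(w^{(t)})\rangle$$
in near rounds, and $x_t(g)=0$ in far rounds. Lemma A.3 applies to $Q$ and the law obtained by placing $g$ in position $i$. Write $\mathcal G(g)$ for the event it provides.

**Matching the loss value.** Fix a transcript and a near round $t$. Choose $j\in\{2,3\}$ with $\langle\nu_t,e_j\rangle^2\ge1/2$. Put $s=f_i(w^{(t)})\in[V/2,3V]$ and
$$\theta=\sqrt{2s/L}-\langle e_j,w^{(t)}\rangle\in[0,4\ell].$$
The test loss $g_t=g_{j,\theta}$ takes the value $s$ at $w^{(t)}$, so it receives the weight $\lambda_{ti}$. Its squared gradient norm there is $2Ls$. Hence
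$$\tfrac12LV\lambda_{ti}^2\le x_t(g_t)^2\le6LV\lambda_{ti}^2.\tag{4}$$

As $a_i$ varies, $s$ has density $1/V$ on its range. So $\theta$ has density at most $\sqrt{6LV}/V=\sqrt6/\ell$. The density of $\mu$ is $1/(8\ell)$. Thus every nonnegative $\Phi$, which may depend on the fixed transcript, satisfies
$$\mathbb E_{a_i}\Phi(g_t)\le20\int\Phi(g)\,d\mu(g).\tag{5}$$
The matched loss $g_t$ may change from round to round. Inequality (5) lets us compare it with fixed losses, to which privacy applies.

**Bounding the exposure.** By (4), an exceptional pair has $x_t(g_t)^2>2\log(30/q_t)$. A non-exceptional pair has $q_tx_t(g_t)^2\le24q_t\log(30/q_t)<82$, and therefore
$$q_t^2\lambda_{ti}^2\le\frac{168}{LV}\cdot\frac{q_t^2x_t(g_t)^2}{2+q_tx_t(g_t)^2}.$$
It follows that $\min\{1,X_i\}$ is at most
$$\sum_{t\text{ near}}\Big[\mathbf 1_{\mathcal G(g_t)^c}+q_t\mathbf 1\{x_t(g_t)^2>2\log(30/q_t)\}+\frac{168m}{dLV}\,\mathbf 1_{\mathcal G(g_t)}\frac{q_t^2x_t(g_t)^2}{2+q_tx_t(g_t)^2}\Big].$$
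Apply (5) to each term, integrate over $Q$, and then use Lemma A.3 for each fixed $g$. Since $\delta\le\epsilon^2$,
$$\mathbb E_{a_i}\mathbb E_Q\min\{1,X_i\}\le300T\delta+K\frac{m\epsilon^2}{dLV}.$$

For each fixed $a_i$, the real dataset is a neighbor of the one defining $Q$. Lemma A.1(iii) transfers this bound to the real run, at the cost of a factor $e$ and an additive $\delta$. Average over the remaining parameters and use $\Pr[X>1/8]\le8\sum_{i\le m}\mathbb E\min\{1,X_i\}$. $\square$

### B.4 Proof of Theorem 4.4

Normalize $\rho=D=1\le L$. Take $a=\alpha_0$ in the first part and $a=\alpha$ in the second, and write $R=R(a)$. Let $m$ be the largest even integer at most $c_0nR$, where $c_0\le1/4$ is a small constant. Put $V=\Gamma n/(2m)$.

Since $na\ge1$, a large enough constant in the range condition ensures $m\ge c_0nR/2>0$. Also $LV\ge L\Gamma/R=R^2/a^2$. The range condition therefore gives $V\ge16L$ and $LV\ge4\log(30n)$. The instances lie in $\mathcal C(L,1,1,\Gamma)$, and
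$$\frac{m^2}{n^2a^2LV}=2\Big(\frac m{nR}\Big)^3\le2c_0^3.\tag{6}$$

In the first part, Proposition 4.3 and (6) give $\Pr[X>1/8]\le K(nT\delta+2c_0^3)$. This is at most $1/8$ when $c_0$ and $c$ are small.

In the second part, the weight function is $\psi(s)=\min\{1,C/\sqrt{2Ls}\}/(C\sigma)$. Hence $\lambda_{ti}^2\le1/(\sigma^2LV)\le1$, and no pair is exceptional for $\tau\equiv1$. Since $\sigma\ge\sigma_*$, inequality (6) gives
$$X\le\frac{m^2Tq^2}{d\sigma^2LV}\le\frac{m^2}{n^2\alpha^2LV}\le\frac18.$$

In both parts, Proposition 4.2 gives average excess risk at least $c_0R/640$. Some instance attains this average. Undoing the normalization multiplies the bound by $\rho D$. $\square$

### B.5 Proof of Theorem 4.5

Privacy follows from weak growth and Theorem 3.3. The choice of $C$, together with $R(\alpha)\le1$, gives $C^2\ge9L\Gamma$ and $12L\Gamma\rho/C^2\le C\alpha$. So Lemma A.5 applies.

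Let $r_t=\|w^{(t)}-w^*\|$ and $Y_t=D^2+r_t^2$. Squaring the identity $Y_{t+1}=Y_t-2\eta\langle G_t,w^{(t)}-w^*\rangle+\eta^2\|G_t\|^2$ gives
$$Y_{t+1}^2\le Y_t^2-4\eta Y_t\langle G_t,w^{(t)}-w^*\rangle+10\eta^2Y_t\|G_t\|^2+2\eta^4\|G_t\|^4.$$
By Lemma A.4, the conditional $L^6$ norm of $\eta\|G_t\|$ is at most $D/(10\sqrt T)$. The last two terms therefore have conditional mean at most $0.11Y_t^2/T$. Lemma A.5 and $r_t\le Y_t/(2D)$ then give
$$\mathbb E[Y_{t+1}^2\mid w^{(t)}]\le(1+1/T)Y_t^2-2\eta D^2\big(f(w^{(t)})-f^*\big).$$

Extend the run by one step for the analysis. Divide by $(1+1/T)^{t+1}\le4$ and sum over $t=0,\dots,T$. Since $Y_0\le2D^2$,
$$\sum_{t=0}^T\mathbb E[f(w^{(t)})-f^*]\le8D^2/\eta=320\,CD\alpha T.$$
Divide by $T+1$ and substitute the value of $C$. $\square$

### B.6 Proof of Theorem 4.6

**Upper bound.** The function $\phi$ is concave with $0<\phi'\le1$. Smoothness of the losses therefore gives
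$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac12\|w'-w\|^2.\tag{7}$$
Since $F\ge0$, this implies $\|\nabla F\|^2\le2F$. Also $F(0)\le f(0)\le1$. By Lemma A.4, the conditional $L^6$ norm of $\eta\|G_t\|$ is at most $1/(10\sqrt T)$. Summing (7) over $T+1$ steps yields
$$\mathbb E\|\nabla F(w_{\rm priv})\|^2\le80C\alpha.$$

Put $Y_t=1+F(w^{(t)})$. By (7), $Y_{t+1}\le Y_t+\zeta_t$, where
$$\zeta_t=-\eta\langle\nabla F(w^{(t)}),G_t\rangle+\tfrac12\eta^2\|G_t\|^2.$$
Conditionally on the past, $\zeta_t$ has mean at most $1/(200T)$ and $L^3$ norm at most $Y_t/(5\sqrt T)$. Expanding the cube gives $\mathbb EY_{t+1}^3\le(1+1/T)\mathbb EY_t^3$. Hence $\mathbb EY_t^3\le8e$ for $t\le T$.

We now compare $\nabla f$ with $\nabla F$ at a fixed point. At most a fraction $F/S$ of the examples are clipped. With $\bar\omega=\frac1n\sum_i\omega_i$,
$$\nabla F=\bar\omega\nabla f+\frac1n\sum_i(\omega_i-1)(\nabla f_i-\nabla f).$$
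If $F\le S/2$, then $\bar\omega\ge1/2$, so $\|\nabla f\|\le2\|\nabla F\|+2F/S$. If $F>S/2$, weak growth and the inequality $\sqrt s\le(\phi(s)+S)/(2\sqrt S)$ give $\|\nabla f\|^2\le(F+S)^2/(2S)\le9F^3/S^2$. In both cases,
$$\|\nabla f\|^2\le8\|\nabla F\|^2+9(1+F)^3/S^2.$$
The expected error is thus at most $K(C\alpha+C^{-4})=2K\alpha^{4/5}$.

**Lower bound for $C\ge\alpha^{-1/5}$.** We use the usual tradeoff between progress and noise on quadratics. Let every loss be $\frac\kappa2\|w-w^*\|^2$ with $\kappa\le1$. Put $E_t=\mathbb E\|w^{(t)}-w^*\|^2$ and $H=\eta T$.

A step multiplies $w^{(t)}-w^*$ by $1-\eta\kappa\omega|\mathcal B_t|/B$, where $\omega\le1$ is determined by $w^{(t)}$, and then adds independent noise. Hence
$$E_{t+1}\ge(1-2\eta\kappa)_+E_t+v,\qquad v=\eta^2C^2\alpha^2T.$$

First take $\kappa=1/(1+4H)$ and $\|w^*\|^2=2/\kappa$. Then $f(0)=1$ and $E_t\ge1/\kappa$ for $t\le T$. The error is at least $1/(1+4H)$, which settles the case $H\le1$.

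If $H>1$, consider also $\kappa=1$ and $w^*=0$. The recursion gives $E_t\ge\frac v2\min\{t,1/(4\eta)\}$. For $t\ge T/2$ this is at least $C^2\alpha^2H/8$. One of the two datasets therefore has error at least
$$\max\Big\{\frac1{5H},\ \frac{C^2\alpha^2H}{16}\Big\}\ge\frac{C\alpha}9\ge\frac{\alpha^{4/5}}9.$$

**Lower bound for $C<\alpha^{-1/5}$.** Put $A=1+C$, $m=\lfloor n/(18A^2)\rfloor$ and $x=\langle e_1,w\rangle$. Since $n\ge1/\alpha$ and $\alpha$ is small, $m\ge n/(36A^2)$. Take $m$ copies of each of
$$\Big(A_1+\frac{\sin x}{20A}\Big)^2\qquad\text{and}\qquad\Big(A_2+\frac{\cos x}{20A}\Big)^2,$$
and let the other losses be zero. Consider the three choices $(A_1,A_2)=(A,A),(2A,A),(A,2A)$. In each, $f(0)\le1$, and the first two derivatives of every loss are bounded by $1/4$.

The nonzero losses are always clipped. Their clipped gradients equal $\sqrt2\,C\,\nabla\sqrt{f_i}$, which does not depend on $A_1$ or $A_2$. So the three runs have the same law. The derivatives $p_0,p_1,p_2$ of the three objectives satisfy
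$$p_1-p_0=\frac m{10n}\cos x,\qquad p_2-p_0=-\frac m{10n}\sin x.$$
Thus $p_0^2+p_1^2+p_2^2\ge m^2/(400n^2)$ at every point.

To make the minima zero, multiply every loss by $\vartheta(x/r)$. Here $\vartheta$ is smooth, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. For large $r$ the first two derivatives stay below $1/2$, so all three datasets lie in $\mathcal N$. For large $r$ the common run also stays in $|x|<r$ with probability at least $1/2$, and on this event it is unchanged. One of the three datasets therefore has error at least $m^2/(2400n^2)$. This is at least a constant times $A^{-4}$, and $A\le2\alpha^{-1/5}$. $\square$

## Appendix C: Proof of Proposition 5.1

By smoothness, the quotient $(f_i(hz_j)-f_i(0))/h$ is within $G$ of $\langle\nabla f_i(0),z_j\rangle$. So a test passes whenever $|\langle\nabla f_i(0),z_j\rangle|\le2G$, and only if $|\langle\nabla f_i(0),z_j\rangle|\le4G$.

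If $\|\nabla f_i(0)\|\le G$, the first event has probability at least $0.95$. If $\|\nabla f_i(0)\|>40G$, the second has probability at most $0.08$. By Hoeffding's inequality and a union bound, all examples of the first kind are kept and all of the second kind are dropped, except with probability $ne^{-k/3}\le\delta/n$.

For privacy, condition on a seed for which screening succeeds on both neighboring datasets. The zero function is always kept, so this again fails with probability at most $\delta/n$. Every kept loss has gradient norm at most $40G+LD\le C$ on the ball of radius $D$. The screened datasets are equal or neighboring, so Theorem 3.3 applies. Adding the failure probability gives $(\epsilon,2\delta)$-privacy.

On $\mathcal C(L,\rho,D,\Gamma)$, every example has $\|\nabla f_i(0)\|\le LD+\rho=G$. When all are kept, Lemmas A.1(iv) and A.4 give expected excess risk $O(CD\alpha)$. Otherwise the excess risk is at most $2LD^2$, and this occurs with probability at most $1/n\le\alpha$. $\square$
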